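\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{On Lipschitz Terminal Embeddings\\ via Projection onto a Fixed Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brugiapaglia, Chiclana, Hoheisel and Iwen showed that a set $X\subseteq\R^d$ of positive reach has a terminal embedding with distortion $\varepsilon$ into $\mathcal O(\varepsilon^{-2}\omega(S_X)^2)$ dimensions that is locally $\frac14$-H\"older near $X$. Here $\omega(S_X)$ is the Gaussian width of the unit secants. For finite sets they obtained exponent $\frac12$ almost everywhere. We give one short proof of both theorems, and it yields Lipschitz continuity. A single projection onto a fixed convex cone replaces the minimax theorem, the covering argument and the stability analysis of a parametrized optimization problem. With one more lemma, the embedding becomes $\mathcal O(1/\varepsilon)$-Lipschitz on all of $\R^d$, with no hypothesis on the reach.
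\end{abstract}

\section{Introduction}

Fix a set $X\subseteq\R^d$ with at least two points and a tolerance $\varepsilon\in(0,1)$. If $X$ has $n$ elements, the Johnson--Lindenstrauss lemma \cite{JL} supplies a linear map into $\mathcal O(\varepsilon^{-2}\log n)$ dimensions that preserves the distances within $X$ up to a factor $1\pm\varepsilon$. Elkin, Filtser and Neiman \cite{EFN} proposed preserving the distances from $X$ to all other points as well. A map $f$ from $\R^d$ to a Euclidean space is a \emph{terminal embedding of $X$ with distortion $\varepsilon$} if
\begin{equation}\label{eq:terminal}
(1-\varepsilon)\|u-x\|\le\|f(u)-f(x)\|\le(1+\varepsilon)\|u-x\|\qquad\forall\,x\in X,\ u\in\R^d.
\end{equation}
Mahabadi, Makarychev, Makarychev and Razenshteyn \cite{MMMR} achieved this in dimension $\mathcal O(\varepsilon^{-4}\log n)$, and Narayanan and Nelson \cite{NN} in dimension $\mathcal O(\varepsilon^{-2}\log n)$. For arbitrary sets, Chiclana, Iwen and Roach \cite{CIR} obtained dimension $\mathcal O(\varepsilon^{-2}\omega(S_X)^2)$, where
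\[
S_X=\overline{\Big\{\frac{x-y}{\|x-y\|}: x\ne y\in X\Big\}},\qquad
\omega(S_X)=\mathbb E\sup_{s\in S_X}\langle g,s\rangle,
\]
and $g$ is a standard Gaussian vector in $\R^d$.

These constructions choose each value $f(u)$ separately, so $f$ need not be continuous. Brugiapaglia, Chiclana, Hoheisel and Iwen \cite{BCHI} proved that some regularity is available with the same bounds on the dimension. For finite $X$, their embedding is locally $\frac12$-H\"older almost everywhere \cite[Theorem 1.1]{BCHI}. For $X$ of positive reach $\tau_X$, it is locally $\frac14$-H\"older around each $u$ with $\dist(u,X)<\tau_X/2$, with a constant depending only on $\varepsilon$ and $\dist(u,X)$ \cite[Theorem 1.3]{BCHI}. The \emph{reach} $\tau_X$ is the supremum of those $t\ge0$ for which every point at distance less than $t$ from $X$ has exactly one nearest point in $\overline X$.

\subsection{Contributions}

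Our main purpose is to give a simple proof of these two theorems. It establishes them together, in the following stronger form.

\begin{theorem}[Finite sets and positive reach]\label{thm:main}
Let $X\subseteq\R^d$ have at least two points and let $\varepsilon\in(0,1)$. There are $m=\mathcal O(\varepsilon^{-2}\omega(S_X)^2)$ and a terminal embedding $f\colon\R^d\to\R^{m+1}$ of $X$ with distortion $\varepsilon$ such that:
\begin{itemize}
\item[(i)] If $|X|=n<\infty$, then $m=\mathcal O(\varepsilon^{-2}\log n)$ and $f$ is $\frac{700}{\varepsilon}$-Lipschitz on each open Voronoi cell of $X$. These cells cover almost all of $\R^d$.
\item[(ii)] If $\tau_X>0$, then for every $\theta\in(0,1)$ the map $f$ is $\frac{1400}{(1-\theta)\varepsilon}$-Lipschitz on the open tube $\{u:\dist(u,X)<\theta\tau_X\}$.
\end{itemize}
\end{theorem}

\begin{remark}
On a set of diameter at most $1$, an $L$-Lipschitz map is $\alpha$-H\"older with constant $L$ for all $\alpha\in(0,1]$. Intersect the cell or tube containing $u$ with the open ball of radius $\frac12$ about $u$. Then (i) gives \cite[Theorem 1.1]{BCHI}, and (ii) with $\theta=\frac12$ gives \cite[Theorem 1.3]{BCHI} with the constant $2800/\varepsilon$ at every $u$. Other values of $\theta$ give the wider tubes of \cite[Remark 1.5]{BCHI}. In the excluded case $X=\{x\}$ one can take $f(u)=\|u-x\|$.
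\end{remark}

The restriction to cells and tubes comes only from the use of nearest neighbors. Replacing them by suitable averages removes it.

\begin{theorem}[Arbitrary sets]\label{thm:global}
Let $X\subseteq\R^d$ have at least two points and let $\varepsilon\in(0,1)$. There are $m=\mathcal O(\varepsilon^{-2}\omega(S_X)^2)$ and a terminal embedding $f\colon\R^d\to\R^{m+1}$ of $X$ with distortion $\varepsilon$ that is $C/\varepsilon$-Lipschitz on $\R^d$, where $C$ is an absolute constant.
\end{theorem}

We have not optimized the constants, and we do not know whether the Lipschitz constant must grow as $\varepsilon\to0$.

\subsection{Previous work}\label{sec:previous}

Write $K=\operatorname{conv}(S_X)$. Following \cite{NN}, the constructions of \cite{CIR,BCHI} start from a matrix $\Pi\in\R^{m\times d}$ with \emph{$\delta$-convex hull distortion}, meaning that
\begin{equation}\label{eq:hull}
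\big|\,\|\Pi k\|-\|k\|\,\big|\le\delta\qquad\forall\,k\in K,
\end{equation}
where $\delta$ is a small multiple of $\varepsilon$. Given $u$, one takes a nearest point $u_{NN}\in\overline X$ and puts $v=u-u_{NN}$. The minimax theorem, combined with a net of secants if $X$ is infinite, provides $z\in\R^m$ with
\begin{equation}\label{eq:feasible}
\|z\|\le\|v\|,\qquad |\langle v,s\rangle-\langle z,\Pi s\rangle|=\mathcal O(\delta)\|v\|
\end{equation}
for the unit secants $s$ issuing from $u_{NN}$. The embedding is then given by the formula of \cite{MMMR},
\begin{equation}\label{eq:old}
u\longmapsto\Big(\Pi u_{NN}+z,\ \sqrt{\|v\|^2-\|z\|^2}\Big).
\end{equation}

To our knowledge, \cite{BCHI} contains the only earlier proof of its two theorems. There $z$ is the projection of the origin onto a polyhedron that moves with $u$, and most of the work goes into controlling the effect of this motion. The finite case uses constraint qualifications and a sensitivity theorem from \cite{FP}. The case of positive reach uses a separate perturbation argument, which shows that $z$ is locally $\frac12$-H\"older. In both cases the square root in \eqref{eq:old} then halves the exponent.

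We project a moving point onto a fixed set instead. Such a projection is automatically $1$-Lipschitz. With the right choice of set, its two optimality conditions give the two inequalities in \eqref{eq:feasible}, so the existence lemmas of \cite{NN,CIR} are not needed either. We keep formula \eqref{eq:old} and its distortion computation, which are due to \cite{MMMR,NN}, and add a little slack under the square root.

Cherapanamjeri and Nelson \cite{CN} already observed that $u_{NN}$ can be replaced by an approximate nearest neighbor. Munteanu, Russo, Saulpic and Schwiegelshohn \cite{MRSS} avoid the minimax step by projecting onto subspaces that depend on the query, with a dimension proportional to $\varepsilon^{-4}$. Globally Lipschitz terminal embeddings of \emph{constant} distortion are obtained by appending $\dist(\cdot,X)$ to a Lipschitz extension; see \cite{EFN} and \cite[Lemma 3.1]{CMMV}.

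Apart from textbook facts, we quote two classical results, on which \cite{BCHI} also relies. The first concerns only linear maps.

\begin{lemma}[{Matrix deviation inequality \cite[Theorem 9.1.1]{V}}]\label{lem:deviation}
There is an absolute constant $C_0$ such that, if $A\in\R^{m\times d}$ has independent standard Gaussian entries and $E\subseteq\R^d$ is nonempty and bounded, then
\[
\mathbb E\sup_{y\in E}\big|\,\|Ay\|-\sqrt m\,\|y\|\,\big|\le C_0\,\mathbb E\sup_{y\in E}|\langle g,y\rangle|.
\]
\end{lemma}

The second is used only for Theorem~\ref{thm:main}(ii).

\begin{lemma}[{Federer \cite[Theorem 4.8(8)]{F}}]\label{lem:federer}
Let $X$ be closed and $0<r<q<\tau_X$. The nearest point map is $\frac{q}{q-r}$-Lipschitz on $\{u:\dist(u,X)\le r\}$.
\end{lemma}

\subsection{Roadmap}

Section~\ref{sec:construction} contains the construction, and Section~\ref{sec:main} deduces Theorem~\ref{thm:main}. This completes the new proof of the theorems of \cite{BCHI}. Section~\ref{sec:global} is needed only for Theorem~\ref{thm:global}.

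\section{Constructing Lipschitz terminal embeddings via projection}\label{sec:construction}

Passing to the closure changes neither $S_X$ nor $\tau_X$ nor $\dist(\cdot,X)$, so we assume that $X$ is closed. The set $K=\operatorname{conv}(S_X)$ is compact, convex, symmetric and contained in the unit ball.

Fix $\delta=\varepsilon/140$ and $m=\lceil C_0^2\delta^{-2}\omega(S_X)^2\rceil$. Since $S_X$ contains a pair of opposite unit vectors, $\omega(S_X)\ge\sqrt{2/\pi}$, and so $m=\mathcal O(\varepsilon^{-2}\omega(S_X)^2)$. For $E=K$ the right side in Lemma~\ref{lem:deviation} is $C_0\,\omega(S_X)$. Hence some realization $\Pi$ of $A/\sqrt m$ satisfies \eqref{eq:hull}. We fix this matrix and note that
\begin{equation}\label{eq:secant}
x-y\in\|x-y\|K,\qquad\|\Pi(x-y)\|\le(1+\delta)\|x-y\|\qquad\forall\,x,y\in X.
\end{equation}

\subsection{Projection onto a fixed cone}

Recall that the Euclidean projection onto a closed convex cone $\mathcal C$ is $1$-Lipschitz, and that the projection $b$ of a point $a$ satisfies
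\begin{equation}\label{eq:projection}
\|b\|^2=\langle a,b\rangle,\qquad\langle a,c\rangle\le\langle b,c\rangle\quad\forall\,c\in\mathcal C.
\end{equation}
These relations follow by taking $c'=0$, $2b$ and $b+c$ in the usual inequality $\langle a-b,c'-b\rangle\le0$, $c'\in\mathcal C$.

\begin{lemma}\label{lem:cone}
There is a $\sqrt{2/\delta}$-Lipschitz map $\Phi\colon\R^d\to\R^m$ such that
\[
\|\Phi(v)\|\le\|v\|,\qquad|\langle v,k\rangle-\langle\Phi(v),\Pi k\rangle|\le4\delta\|v\|\qquad\forall\,v\in\R^d,\ k\in K.
\]
\end{lemma}

\begin{proof}
In $\R^m\times\R^d\times\R$, put
\[
c(k)=\big(\Pi k,\ \sqrt\delta\,k,\ \delta\big),\qquad
a(v)=\big(0,\ v/\sqrt\delta,\ -\|v\|\big),
\]
so that $\langle a(v),c(k)\rangle=\langle v,k\rangle-\delta\|v\|$. The set $c(K)$ is compact and convex and omits the origin, so $\mathcal C=\{t\,c(k):t\ge0,\ k\in K\}$ is a closed convex cone. Let $b=t\,c(h)$ be the projection of $a(v)$ onto $\mathcal C$, and define $\Phi(v)=t\,\Pi h$ to be its first block. The map $a$ is $\sqrt{2/\delta}$-Lipschitz, and therefore so is $\Phi$.

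The first relation in \eqref{eq:projection}, together with \eqref{eq:hull}, gives
\[
\|b\|^2=t\big(\langle v,h\rangle-\delta\|v\|\big)\le t\big(\|h\|-\delta\big)\|v\|\le t\|\Pi h\|\,\|v\|\le\|b\|\,\|v\|.
\]
Thus $\|b\|\le\|v\|$. In particular $\|\Phi(v)\|\le\|v\|$ and $t\delta\le\|v\|$, and consequently $t\|h\|\le t\|\Pi h\|+t\delta\le2\|v\|$. For $k\in K$, the second relation in \eqref{eq:projection} now gives
\[
\langle v,k\rangle-\delta\|v\|\le\langle\Phi(v),\Pi k\rangle+\delta t\langle h,k\rangle+t\delta^2\le\langle\Phi(v),\Pi k\rangle+3\delta\|v\|.
\]
Applying this to both $k$ and $-k$ finishes the proof.
\end{proof}

\begin{remark}
Written out in terms of $y=th$, the projection minimizes
\[
\|\Pi y\|^2-2\langle v,y\rangle+\delta\|y\|^2+2\delta\|v\|t+\delta^2t^2\qquad\text{over }t\ge0,\ y\in tK.
\]
The penalty on $t$ absorbs the error in \eqref{eq:hull}, and the term $\delta\|y\|^2$ makes the solution stable. This combination of penalties is modeled on the elastic net of Zou and Hastie \cite{ZH}. For finite $X$ the cone is generated by the finitely many vectors $c(s)$, $s\in S_X$, so $\Phi(v)$ can be computed by nonnegative least squares.
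\end{remark}

\subsection{The embedding}

Call $p\colon\R^d\to\R^d$ a \emph{base point map} if
\begin{equation}\label{eq:base}
x-p(u)\in3\|u-x\|K\qquad\forall\,x\in X,\ u\in\R^d.
\end{equation}
This is the only property of nearest neighbors that the distortion bound requires. Given such a map, set $\rho(v)=\sqrt{(1+\delta)\|v\|^2-\|\Phi(v)\|^2}$ and define
\begin{equation}\label{eq:f}
f(u)=\big(\Pi p(u)+\Phi(v),\ \rho(v)\big)\in\R^{m+1},\qquad\text{where }v=u-p(u).
\end{equation}

\begin{lemma}\label{lem:embedding}
For every base point map $p$, formula \eqref{eq:f} defines a terminal embedding of $X$ with distortion $\varepsilon$. If $p$ and $\Pi p$ are $\lambda$-Lipschitz on a set $U$, with $\lambda\ge1$, then $f$ is $700\lambda/\varepsilon$-Lipschitz on $U$.
\end{lemma}

\begin{proof}
\emph{Distortion.} Let $x\in X$. Taking $u=x$ in \eqref{eq:base} gives $p(x)=x$, so $f(x)=(\Pi x,0)$. For general $u$, put $R=\|u-x\|$ and $w=x-p(u)\in3RK$. Then $\|v-w\|=R$ and $\|v\|\le4R$. Expanding the squares,
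\[
\|f(u)-f(x)\|^2-R^2=\delta\|v\|^2+2\big(\langle v,w\rangle-\langle\Phi(v),\Pi w\rangle\big)+\big(\|\Pi w\|^2-\|w\|^2\big).
\]
By Lemma~\ref{lem:cone} and \eqref{eq:hull}, the three terms are bounded in absolute value by $16\delta R^2$, $96\delta R^2$ and $9\delta(2+\delta)R^2$. The total is at most $139\delta R^2\le\varepsilon R^2$, which implies \eqref{eq:terminal}.

\emph{Regularity.} Since $\|\Phi(v)\|\le\|v\|$, we have $\rho(v)\ge\sqrt\delta\,\|v\|$. For $v\ne v'$, factoring the differences of squares gives
\[
|\rho(v)-\rho(v')|=\frac{|\rho(v)^2-\rho(v')^2|}{\rho(v)+\rho(v')}
\le\frac{\big(1+\delta+\sqrt{2/\delta}\,\big)\big(\|v\|+\|v'\|\big)}{\sqrt\delta\,\big(\|v\|+\|v'\|\big)}\,\|v-v'\|.
\]
As $\delta<1/140$, the Lipschitz constants of $\Phi$ and $\rho$ sum to at most $2/\delta$. The Lipschitz constant of $f$ on $U$ is therefore at most $\lambda+2(1+\lambda)/\delta\le5\lambda/\delta=700\lambda/\varepsilon$.
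\end{proof}

\section{Finite sets and positive reach (proof of Theorem~\ref{thm:main})}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p(u)$ be any point of $X$ nearest to $u$. For $x\in X$ we have $\|x-p(u)\|\le2\|u-x\|$, so $p$ is a base point map by \eqref{eq:secant}. Let $f$ be the terminal embedding of Lemma~\ref{lem:embedding}.

(i) Here $|S_X|\le n^2$, so the usual bound on a maximum of Gaussians gives $\omega(S_X)\le2\sqrt{\log n}$. On each open Voronoi cell $p$ is constant, and we may take $\lambda=1$. The points outside these cells lie in finitely many bisecting hyperplanes, which form a null set.

(ii) Given two points of the tube, choose $r\in(0,\theta\tau_X)$ bounding their distances to $X$, and apply Lemma~\ref{lem:federer} with $q=r/\theta$. This shows that $p$ is $\frac1{1-\theta}$-Lipschitz on the tube. Since $p$ takes values in $X$, \eqref{eq:secant} lets us take $\lambda=\frac2{1-\theta}$.
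\end{proof}

\section{Arbitrary sets (proof of Theorem~\ref{thm:global})}\label{sec:global}

Condition \eqref{eq:base} allows $p(u)$ to be an average of points of $X$ near $u$. Such averages are a familiar substitute for nearest points in Lipschitz extension theory \cite{LN,BDS}. We choose the weights by minimizing a quadratic functional of the kind used in convex-analytic proofs of Kirszbraun's theorem; compare \cite{M,RS,ALM}.

\begin{lemma}\label{lem:base}
There is a base point map $p$ such that $p$ and $\Pi p$ are $16$-Lipschitz on $\R^d$.
\end{lemma}

\begin{proof}
Put $Ty=(y,\Pi y)$, and first consider a finite nonempty set $Y\subseteq X$. For a probability vector $\mu$ on $Y$ with mean $\bar\mu=\sum_y\mu_yy$, define
\begin{align*}
J_u(\mu)&=16\sum_y\mu_y\|u-y\|^2-\sum_y\mu_y\|Ty-T\bar\mu\|^2\\
&=\|T\bar\mu\|^2-32\langle u,\bar\mu\rangle+\ell(\mu)+16\|u\|^2,
\end{align*}
where $\ell(\mu)=\sum_y\mu_y(16\|y\|^2-\|Ty\|^2)$ is linear and independent of $u$. Let $\mu$ minimize $J_u$ over the simplex, and set $p_Y(u)=\bar\mu$.

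\emph{Lipschitz bound.} Let $\nu$ minimize $J_{u'}$. Differentiating $J_u$ at $\mu$ in the direction $\nu-\mu$ gives
\[
2\langle T\bar\mu,T(\bar\nu-\bar\mu)\rangle-32\langle u,\bar\nu-\bar\mu\rangle+\ell(\nu-\mu)\ge0.
\]
Adding the same inequality with $(u,\mu)$ and $(u',\nu)$ exchanged, we obtain
\[
\|T(\bar\mu-\bar\nu)\|^2\le16\langle u-u',\bar\mu-\bar\nu\rangle\le16\|u-u'\|\,\|T(\bar\mu-\bar\nu)\|.
\]
Hence $Tp_Y$ is $16$-Lipschitz.

\emph{Base point condition.} Let $y_0\in Y$ be nearest to $u$, and let $\sigma=(\sum_y\mu_y\|u-y\|^2)^{1/2}$. By \eqref{eq:secant}, $\|T(y-y_0)\|^2\le3\|y-y_0\|^2\le12\|u-y\|^2$ for $y\in Y$. The mean minimizes the mean squared distance, so
\[
\sum_y\mu_y\|Ty-T\bar\mu\|^2\le\sum_y\mu_y\|Ty-Ty_0\|^2\le12\sigma^2.
\]
Comparing $\mu$ with the point mass at $y_0$ yields $4\sigma^2\le J_u(\mu)\le16\|u-y_0\|^2$. Thus $\sigma\le2\|u-x\|$ for every $x\in Y$. Since $K$ is convex and contains $0$,
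\[
x-\bar\mu=\sum_y\mu_y(x-y)\in\Big(\sum_y\mu_y\|x-y\|\Big)K\subseteq\big(\|u-x\|+\sigma\big)K\subseteq3\|u-x\|K.
\]
So $p_Y$ satisfies \eqref{eq:base} for all $x\in Y$.

\emph{Passage to $X$.} Take nonempty finite sets $Y_1\subseteq Y_2\subseteq\cdots\subseteq X$ whose union is dense in $X$. The maps $p_{Y_j}$ are $16$-Lipschitz and fix the points of $Y_1$. By the Arzel\`a--Ascoli theorem, a subsequence converges pointwise to a map $p$, and $Tp$ is $16$-Lipschitz. Since $K$ is compact, \eqref{eq:base} passes to the limit for $x\in\bigcup_jY_j$, and then to all $x\in X$ by density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Apply Lemma~\ref{lem:embedding} to the map of Lemma~\ref{lem:base}, with $U=\R^d$ and $\lambda=16$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALM} D.~Azagra, E.~Le Gruyer, and C.~Mudarra. Kirszbraun's theorem via an explicit formula. \emph{Canad. Math. Bull.}, 64:142--153, 2021. arXiv:1810.10288.

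\bibitem{BDS} E.~Bru\`e, S.~Di Marino, and F.~Stra. Linear Lipschitz and $C^1$ extension operators through random projection. arXiv:1801.07533, 2018.

\bibitem{BCHI} S.~Brugiapaglia, R.~Chiclana, T.~Hoheisel, and M.~Iwen. On continuous terminal embeddings of sets of positive reach. arXiv:2408.02812, 2024.

\bibitem{CMMV} D.~Chakarov, S.~Mahabadi, Y.~Makarychev, and A.~Vakilian. Bourgain's theorem for a union of Euclidean metric spaces. arXiv:2611.08546, 2026.

\bibitem{CN} Y.~Cherapanamjeri and J.~Nelson. Terminal embeddings in sublinear time. In \emph{FOCS 2021}, pages 1209--1216. arXiv:2110.08691.

\bibitem{CIR} R.~Chiclana, M.~A. Iwen, and M.~P. Roach. On outer bi-Lipschitz extensions of linear Johnson--Lindenstrauss embeddings of subsets of $\R^N$. arXiv:2403.03969, 2024.

\bibitem{EFN} M.~Elkin, A.~Filtser, and O.~Neiman. Terminal embeddings. \emph{Theoret. Comput. Sci.}, 697:1--36, 2017.

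\bibitem{FP} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems, Vol.~I}. Springer, 2003.

\bibitem{F} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26:189--206, 1984.

\bibitem{LN} J.~R. Lee and A.~Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.}, 160:59--95, 2005.

\bibitem{MMMR} S.~Mahabadi, K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{STOC 2018}, pages 1088--1101.

\bibitem{M} G.~J. Minty. On the extension of Lipschitz, Lipschitz--H\"older continuous, and monotone functions. \emph{Bull. Amer. Math. Soc.}, 76:334--339, 1970.

\bibitem{MRSS} A.~Munteanu, M.~Russo, D.~Saulpic, and C.~Schwiegelshohn. Terminal dimension reduction for time series with applications. arXiv:2607.09490, 2026.

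\bibitem{NN} S.~Narayanan and J.~Nelson. Optimal terminal dimensionality reduction in Euclidean space. In \emph{STOC 2019}, pages 1064--1069. arXiv:1810.09250.

\bibitem{RS} S.~Reich and S.~Simons. Fenchel duality, Fitzpatrick functions and the Kirszbraun--Valentine extension theorem. \emph{Proc. Amer. Math. Soc.}, 133:2657--2660, 2005.

\bibitem{V} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{ZH} H.~Zou and T.~Hastie. Regularization and variable selection via the elastic net. \emph{J. R. Stat. Soc. Ser. B}, 67:301--320, 2005.

\end{thebibliography}
\end{document}
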